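\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\title{The Price of Ruin under an Exponential\\ Cox--Ingersoll--Ross Discounting Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We compare the maximal expected discounted dividends from a deterministic income $x+\mu t$, where $x,\mu>0$, with those from a surplus $x+\mu t+\sigma B_t$ that can be ruined. For a wide class of discounting factors independent of $B$, Markovian or not, we show that the difference is an entropy functional, up to an explicit error of order $\sigma^2/\mu$ and a Lundberg term. An explicit barrier strategy attains this accuracy.

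For the exponential of a non-mean-reverting CIR process we find, for all parameters, the value function and an optimal strategy up to $o(\sigma^2)$ as $\sigma\to0$. To leading order, the noise costs as much as $2(\sigma^2/\mu)\log(1/\sigma)$ units of initial capital. If the CIR process can reach zero and dividends are allowed only there, the factor $2$ becomes one plus the Hausdorff dimension of its zero set, and the next term is again explicit.

\medskip\noindent
{\bf Key words:} dividends, Brownian risk model, Cox--Ingersoll--Ross process, Snell envelope, small noise, entropy, local time.

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G05, 60J55.
\end{abstract}

\section{Introduction}
\subsection{General Introduction}
A company with a certain income needs no reserve and can time its dividends with regard to the discounting alone. A company with a random income has to hold capital back, and it may be ruined nevertheless. We call the difference between the values of the two companies the \emph{price of ruin}. For a Brownian surplus and a constant interest rate, it can be read off from the solutions of Jeanblanc-Picqu\'e and Shiryaev \cite{js} and Asmussen and Taksar \cite{at}.

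Under stochastic discounting, explicit solutions are rare. Jiang and Pistorius \cite{jp} and Akyildirim et al.\ \cite{agrs} let the interest rate follow a Markov chain. Eisenberg \cite{e} solves the problem for a geometric Brownian discounting factor and gives a viscosity characterisation for a Vasicek rate. Bandini et al.\ \cite{bdfg} treat a non-negative rate driven by a mean-reverting Cox--Ingersoll--Ross (CIR) process. They prove that a barrier is optimal and identify it as the free boundary of a two-dimensional stopping problem.

Our starting point is the paper of Eisenberg and Mishura \cite{em}, where the discounting factor is $e^{-r_t}$ and
\begin{equation}\label{cir}
\md r_t=(ar_t+b)\md t+\delta\sqrt{r_t}\md W_t,\qquad a,b,\delta>0 .
\end{equation}
For a deterministic income, they show that one should pay whenever $r_t$ is below a threshold $r^*\in(0,\infty]$. They also evaluate the ``$0$-barrier strategy'', which pays only when $r_t=0$. For a Brownian surplus, they solve the case $\delta^2=2a$, which reduces to a constant rate. We ask how far apart their two models are: \emph{what is the price of ruin, and which feature of the discounting factor determines it?}

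It turns out that the price of ruin measures how widely the good payment dates are spread over time. Let the surplus be independent of the discounting factor, with drift $\mu>0$, volatility $\sigma$ and initial value $x>0$. We prove the following.
\begin{itemize}
\item For every discounting factor that is regular in the sense of Definition \ref{def}, the price of ruin is $\sigma^2/(2\mu)$ times an entropy of the compensator of its Snell envelope, up to an error with absolute constants and a Lundberg term (Theorem \ref{thm:main}). This estimate holds for every $\sigma$ and needs no Markov property.
\item If the compensator is absolutely continuous, one explicit barrier strategy is optimal up to $o(\sigma^2)$ as $\sigma\to0$ (Theorem \ref{thm:ac}). For $e^{-r_t}$ this gives the value function up to $o(\sigma^2)$ for all $a,b,\delta>0$ (Theorem \ref{thm:cir}). The leading term of the price of ruin is worth $2(\sigma^2/\mu)\log(1/\sigma)$ units of initial capital.
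\item If $2b<\delta^2$ and payments are allowed only when $r_t=0$, the factor $2$ drops to $2-2b/\delta^2$, which is one plus the dimension of the zero set. A constant barrier, given by Gamma and digamma functions, is then optimal up to $o(\sigma^2)$ (Theorem \ref{thm:zero}).
\end{itemize}

Some related comparisons have been made before. Reppen, Rochet and Soner \cite{rrs} use the value without liquidity constraints as an upper bound in a model with random profitability. Keppo, Reppen and Soner \cite{krs} compute numerically the loss caused by equidistant payment dates. Eisenberg and Kr\"uhner \cite{ek} bound the suboptimality of given strategies under exponential utility, and Cohen and Young \cite{cy} bound the error of the diffusion approximation to the Cram\'er--Lundberg problem. These works use a constant discounting rate. We know of no earlier two-sided estimate or small-noise expansion of the present kind under stochastic discounting.

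The next subsection sets up the model and rewrites the price of ruin as a minimal cost. Section 2 contains the general estimate, its refinement and the two CIR problems. Three technical lemmas are proved in the appendix, Section \ref{app}.

\subsection{Preliminaries}
Let $\{\mG_t\}$ be a filtration satisfying the usual conditions, with $\mG_0$ trivial. Let $B$ be a standard Brownian motion independent of $\mG_\infty$, and let $\{\mF_t\}$ be the usual augmentation of the filtration generated by both. Then $\mG$-martingales are $\mF$-martingales, and $B$ remains a Brownian motion conditionally on $\mG_\infty$. Time integrals without limits extend over $[0,\infty)$.

\begin{Def}\label{def}
A $\mG$-optional process $D\ge0$ is a \emph{regular discounting factor} if there is a continuous, non-decreasing, $\mG$-adapted process $K$, with $K_0=0$ and $\mE\int(1+t)\md K_t<\infty$, such that the c\`adl\`ag process
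\[
S_t:=\mE[K_\infty-K_t\mid\mG_t]
\]
is strictly positive, satisfies $S\ge D$, and equals $D$ on $I:=\{t:\ K_u>K_t\text{ for all }u>t\}$.
\end{Def}
Thus $S$ is the Snell envelope of $D$ and $K$ is its compensator. By classical optimal stopping theory \cite[Appendix D]{ks}, every continuous adapted $D>0$ with $\mE[\sup_t(1+t)^2D_t]<\infty$ is regular. In our two applications we check the definition directly. From now on $D$ is regular, and we put
\[
A_t:=\mE\Big[\int_t^\infty S_u\md u\Bigm|\mG_t\Big],\qquad T_t:=\frac{A_t}{S_t},\qquad \nu_t:=\int_0^t\frac{\md K_s}{A_s},\qquad S_\infty=A_\infty:=0 .
\]
The processes $S+K$ and $A+\int_0^\cdot S_u\md u$ are uniformly integrable martingales. As strictly positive supermartingales, $S$ and $A$ have paths that are locally bounded away from zero. We write $\mK$ for the measure $\mP(\mathrm d\omega)\md K_t$, which has mass $S_0$.

Fix $x,\mu>0$. A \emph{strategy} is an $\mF$-adapted, right-continuous, non-decreasing process $C$ with $C_{0-}=0$. Its surplus and its ruin time are
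\[
X_t=x+\mu t+\sigma B_t-C_t,\qquad \tau=\inf\{t\ge0:\ X_t\le0\}.
\]
We require that $X_\tau=0$ if $\tau<\infty$, and that $C$ is constant after $\tau$. For $\sigma=0$ we follow \cite{em}: we require $X\ge0$ and set $\tau=\infty$. The value function is
\[
V_\sigma(x):=\sup_C\mE\int D_t\md C_t .
\]
For $\sigma>0$, the natural units of money and time are
\[
\ell:=\frac{\sigma^2}{2\mu},\qquad h:=\frac{\sigma^2}{2\mu^2}.
\]
We define the normalised price of ruin and the cost of a strategy by
\[
\Pi:=\frac{V_0(x)-V_\sigma(x)}{\ell},\qquad J(C):=\mE\Big[\int_0^\tau\frac{X_t}{\ell}\md K_t+\frac{A_\tau}{h}\Big].
\]
The first term of $J$ is the cost of holding a reserve. The second is the income lost through ruin.

Let $d_s:=\inf\{u>s:\ K_u>K_s\}$. If finite, this is the first point of $I$ in $[s,\infty)$. The \emph{postponed version} $\hat C$ of a strategy $C$ is given by $\hat C_t=\int\one_{[d_s\le t]}\md C_s$ for $t<d_\tau$. It pays the whole surplus at time $d_\tau$, and it is stopped at its own ruin time.

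\begin{Lem}\label{lem:red}
We have $V_0(x)=xS_0+\mu A_0$ and $\Pi=\inf_CJ(C)$. Moreover, $\hat C$ pays only at times in $I$, and
\[
V_0(x)-\mE\int D_t\md\hat C_t=\ell J(\hat C)\le\ell J(C).
\]
\end{Lem}
\begin{proof}
Optional projection and Fubini's theorem give $\mE\int S\md C=\mE\int C\md K$ and
\begin{equation}\label{Atau}
\mE[A_\tau]=\mE\int(t-\tau)^+\md K_t,\qquad A_0=\mE\int t\md K_t .
\end{equation}
Insert $C_t=x+\mu(t\wedge\tau)+\sigma B_{t\wedge\tau}-X_{t\wedge\tau}$. The Brownian term vanishes after conditioning on $\mG_\infty$. Hence, for all $\sigma\ge0$,
\[
\mE\int D\md C\le\mE\int S\md C=xS_0+\mu A_0-\mE\Big[\int_0^\tau X\md K+\mu A_\tau\Big],
\]
with equality if $C$ pays only in $I$, as $\hat C$ does. On $[0,\tau)$ we have $\hat C\le C$, with equality on the set $I$, which carries $\mathrm dK$. The ruin time of $\hat C$ lies in $[\tau,d_\tau]$, where $K$ is constant. Since $A$ is a supermartingale, postponing does not increase the last expectation. For $\sigma=0$ this expectation is zero for $C_t=x+\mu t$. All claims follow.
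\end{proof}

Our central objects are
\begin{equation}\label{defH}
Y_t:=\frac1h\int_0^te^{-(t-s)/h}\md\nu_s,\qquad \beta_t:=\log^+\frac1{h^2Y_t},\qquad H:=\mE\int\beta_t\md K_t .
\end{equation}
The process $\beta$ is continuous with values in $[0,\infty]$. It is infinite only on an initial interval that $\mathrm dK$ does not charge. Since $hY_t$ is the $\nu$-mass of an exponential window of length $h$ ending at $t$, we may regard $H-S_0\log(1/h)$ as a Shannon entropy of $\mathrm dK$ at resolution $h$.

\paragraph{Normalised units.} Measuring money in units of $\ell$ and time in units of $h$ turns the problem into one with $\ell=h=1$, that is,
\[
X_t=x+\xi_t-C_t,\qquad \xi_t:=t+\sqrt2B_t .
\]
This replaces $x,A,T,\nu,Y$ by $x/\ell,\ A/h,\ T/h,\ h\nu,\ h^2Y$. Apart from the time change, it does not affect $S,K,\beta,H,J,\Pi$. Recall that $\ee:=\sup_t(-\xi_t)$ is exponentially distributed with mean $1$.

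\begin{Lem}\label{lem:est}
\begin{enumerate}
\item[(a)] We have $\mE\int A_tY_t\md t\le S_0$. The family $\{\log^+(1/Y):\ 0<h\le1\}$ is uniformly integrable under $\mK$.
\item[(b)] The process $R:=(\beta+\beta^2)/(1+T/h)$ satisfies $\mE\int R^2\md K\le525\,S_0$.
\item[(c)] Let $0<\kappa\le\frac12$. For every stopping time $\tau$,
\[
\mE\int_\tau^\infty\beta\md K\le\frac\kappa h\,\mE[A_\tau]+\varepsilon_\kappa(\tau),
\]
where $\varepsilon_\kappa(\tau):=\frac72\sqrt{S_0\mE[S_\tau]}+\big(\kappa+4\log\frac4\kappa\big)\mE[S_\tau]$. In particular, $H<\infty$.
\end{enumerate}
\end{Lem}
The proof is given in Section \ref{app}.

\section{Main Results}
A rough calculation, which the proofs do not use, explains \eqref{defH}. Suppose that $\mathrm dK_t=k_t\md t$ and that the surplus is kept near $\ell\beta$. Each unit paid out raises the ruin probability by about $e^{-\beta}/\ell$, and dividends flow at rate $\mu$. The cost $J$ therefore accrues at a rate of about $\beta k_t+h^{-2}A_te^{-\beta}$. This is minimal for $e^{-\beta}=h^2k_t/A_t$. In \eqref{defH} we replace $k_t/A_t$ by its moving average $Y_t$, which makes sense for singular $K$ as well.

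\subsection{General discounting factors}
We begin with the performance of the barrier strategy
\[
C^\beta_t:=\sup_{s\le t\wedge\tau}\big(x+\mu s+\sigma B_s-\ell\beta_s\big)^+ .
\]

\begin{Prop}\label{prop:up}
Let $X$ be the surplus under $C^\beta$, let $z_t:=\beta_t-X_t/\ell\ge0$ for $t<\tau$, and let $\chi(z):=2e^{-z}-z$. Then
\[
J(C^\beta)\le\frac{A_0}he^{-x/\ell}+\mE\int_0^\tau\big(\beta_t+\chi(z_t)\big)\md K_t .
\]
\end{Prop}
\begin{proof}
We use normalised units, so that $\mathrm dY=\mathrm d\nu-Y\md t$. The process $C^\beta$ is continuous and starts at $0$. Before ruin we have $0<X\le\beta$, and hence $Ye^X=e^{-z}$. For $\Psi:=e^{-X}+Y^2e^X$, the $\mathrm dt$-terms in It\^o's formula cancel:
\[
\mathrm d\Psi=2e^{-z}\md\nu+\big(e^{-X}-Y^2e^X\big)\big(\mathrm dC^\beta-\sqrt2\md B\big).
\]
The $\mathrm dC^\beta$-term vanishes, because $C^\beta$ grows only when $z=0$. The supermartingale $A$ is independent of $B$. Therefore $A\Psi-2\int_0^\cdot e^{-z}\md K$, stopped at $\tau$, is a local supermartingale. Since $\Psi_0=e^{-x}$ and $\Psi_\tau\ge1$, Fatou's lemma gives
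\[
\mE[A_\tau]\le A_0e^{-x}+2\mE\int_0^\tau e^{-z}\md K .
\]
Adding $\mE\int_0^\tau X\md K=\mE\int_0^\tau(\beta-z)\md K$ proves the claim.
\end{proof}

To bound the cost of an arbitrary strategy from below, we write $J$ as a mixture of costs with finite horizons $u$. The mixing measure is
\[
\mM(\mathrm d\omega,\mathrm dt,\mathrm du):=\mP(\mathrm d\omega)\,\one_{[t<u]}\md\nu_t\;S_u\md u .
\]
By optional projection, $\int Z_t\md\mM=\mE\int Z\md K$ for every $\mF$-optional $Z\ge0$. In particular, $\mM$ has mass $S_0$. For each horizon we use a forward-looking counterpart of $h^2Y$. Fix $0<\kappa\le\frac12$ and put, for $t\le u$,
\[
F_{t,u}:=\kappa h\int_t^ue^{-\kappa(s-t)/h}\md\nu_s+e^{-\kappa(u-t)/h},\qquad
\Delta_{t,u}:=\Big(\beta_t-\log^+\frac1{F_{t,u}}\Big)^+ .
\]
The next lemma, proved in Section \ref{app}, shows that little is lost by looking forward instead of backward.

\begin{Lem}\label{lem:delta}
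We have $\Delta\le\Delta'+\Delta''$, where $\Delta',\Delta''\ge0$ satisfy
\[
\int e^{\Delta'/(1+\kappa)}\md\mM\le\Big(1+\frac1\kappa\Big)S_0,\qquad
\int\Delta''\md\mM\le\frac1{2\kappa}\,\mE\int R\md K .
\]
\end{Lem}

\begin{Prop}\label{prop:low}
Let $\theta:=(1-\kappa)^2$. Let $\rho_{t,u}\ge0$ be measurable and satisfy $\rho_{t,u}\md\nu_t\le h^{-2}F_{t,u}\md t$; the choice $\rho=0$ is always possible. Then every strategy $C$ satisfies
\[
J(C)\ge H-\int\Delta\md\mM-\frac1{2\kappa\theta}\int\big((1-\theta\rho)^+\big)^2\md\mM-\varepsilon_\kappa(\tau).
\]
\end{Prop}
\begin{proof}
We use normalised units. Let $p=g=0$ on $(-\infty,0]$, and for $z>0$ let
\[
p(z):=\frac{e^{\kappa z}-1-\kappa z}{\kappa^2},\qquad g(z):=\int_0^ze^{z-v}p(v)\md v .
\]
The function $g$ is non-decreasing and of class $\mathcal C^2$, and
\[
g'-g=p,\qquad p'(z)-\kappa p(z)=z^+,\qquad p(z)\ge\tfrac12(z^+)^2,\qquad 0\le g(z)\le\frac{e^z}{1-\kappa}.
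\]
Fix $u$ and condition on $\mG_\infty$. Then $F_t=F_{t,u}$ is a known continuous function with $\mathrm dF=\kappa F\md t-\kappa\md\nu$. Put
\[
z_t:=-\log F_t-X_t,\qquad \Phi_t:=F_t\,g(z_t).
\]
Dividend payments can only increase $\Phi$. So on $[0,\tau\wedge u]$, It\^o's formula gives
\[
\mathrm d\Phi\ge Fp'(z)\md t-p(z)\md F-\sqrt2Fg'(z)\md B
= z^+F\md t+\kappa p(z)\md\nu-\sqrt2Fg'(z)\md B .
\]
The last integrand is bounded, because $z\le\kappa u$. If $\tau\le u$, then $\Phi_\tau\le1/(1-\kappa)$. If $\tau>u$, then $\Phi_u=0$, because $F_u=1$. Consequently,
\[
\frac{\mP[\tau\le u\mid\mG_\infty]}{1-\kappa}\ge
\mE\Big[\int_0^{\tau\wedge u}\Big(\rho z^++\frac\kappa2(z^+)^2\Big)\md\nu\Bigm|\mG_\infty\Big].
\]
Multiply by $\theta S_u$, integrate over $u$ and take expectations. This yields
\[
(1-\kappa)\mE[A_\tau]\ge\theta\int\one_{[t<\tau]}\Big(\rho z^++\frac\kappa2(z^+)^2\Big)\md\mM .
\]
Since $X\ge0$, we have $X\ge\log^+(1/F)-z^+\ge\beta-\Delta-z^+$. We add $\mE\int_0^\tau X\md K=\int\one_{[t<\tau]}X_t\md\mM$ to both sides and minimise the resulting quadratic in $z^+$:
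\[
J(C)-\kappa\mE[A_\tau]\ge\mE\int_0^\tau\beta\md K-\int\Delta\md\mM-\frac1{2\kappa\theta}\int\big((1-\theta\rho)^+\big)^2\md\mM .
\]
Lemma \ref{lem:est}(c) completes the proof.
\end{proof}

\begin{Thm}\label{thm:main}
For every regular discounting factor independent of $B$ and all $x,\mu,\sigma>0$,
\[
\frac{\sigma^2}{2\mu}\big(H-42S_0\big)\le V_0(x)-V_\sigma(x)\le\frac{\sigma^2}{2\mu}\big(H+2S_0\big)+\mu A_0e^{-2\mu x/\sigma^2}.
\]
The postponed barrier strategy $\hat C^\beta$ is optimal up to $22S_0\sigma^2/\mu+\mu A_0e^{-2\mu x/\sigma^2}$.
\end{Thm}
\begin{proof}
Since $\chi\le2$ on $[0,\infty)$, Proposition \ref{prop:up} bounds $\ell J(C^\beta)$ by the right-hand side. For the lower bound, use Proposition \ref{prop:low} with $\kappa=\frac12$ and $\rho=0$. Then $1/(2\kappa\theta)=4$ and $\varepsilon_\kappa(\tau)\le12.5\,S_0$. Lemmas \ref{lem:delta} and \ref{lem:est}(b) and Jensen's inequality give
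\[
\int\Delta\md\mM\le\big(\tfrac32\log3+\sqrt{525}\big)S_0\le25S_0 .
\]
Thus $J(C)\ge H-42S_0$ for all $C$. Now apply Lemma \ref{lem:red}.
\end{proof}

In all limits below, $\sigma\to0$ while $x$, $\mu$ and $D$ stay fixed. Note that $\ell\log(1/h)\sim(\sigma^2/\mu)\log(1/\sigma)$.

\begin{Cor}\label{cor:dim}
All limit points of
\[
\frac{V_0(x)-V_\sigma(x)}{(\sigma^2/\mu)\log(1/\sigma)}
\]
lie in $[S_0,2S_0]$. If the local dimension $\alpha_t:=\lim_{\epsilon\downarrow0}\log(K_t-K_{t-\epsilon})/\log\epsilon$ exists and is finite $\mK$-a.e., then the quotient converges to $\mE\int(1+\alpha_t)\md K_t$.
\end{Cor}
\begin{proof}
By Theorem \ref{thm:main}, it suffices to consider $H/\log(1/h)$. For $h\le1$,
\begin{equation}\label{betabounds}
\log(1/h)-\log\nu_t\le\beta_t\le2\log(1/h)+\log^+(1/Y_t).
\end{equation}
Fatou's lemma and Lemma \ref{lem:est}(a) give the first claim. For $0<\epsilon<1$ and small $h$,
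\[
e^{-1}(\nu_t-\nu_{t-h})\le hY_t\le\nu_t-\nu_{t-h^{1-\epsilon}}+\nu_t\exp(-h^{-\epsilon}).
\]
The processes $\nu$ and $K$ have the same local dimension, so $\beta_t/\log(1/h)\to1+\alpha_t$. By \eqref{betabounds} and Lemma \ref{lem:est}(a), this convergence also holds in $L^1(\mK)$.
\end{proof}

\subsection{The absolutely continuous case}
If $K$ has a density, the gap between the two bounds closes in the limit.

\begin{Thm}\label{thm:ac}
Let $D$ be regular and independent of $B$, with $\mathrm dK_t=k_t\md t$. Then $\hat C^\beta$ is optimal up to $o(\sigma^2)$, and
\[
\Pi-2S_0\log\frac1h\;\longrightarrow\;\mathcal E:=\mE\int k_t\log\frac{A_t}{k_t}\md t\in[-\infty,\infty),
\]
where the integrand is zero when $k_t=0$.
\end{Thm}
\begin{proof}
Put $\gamma:=k/A$. For $\mK$-a.e.\ $(\omega,t)$, the time $t>0$ is a Lebesgue point of $\gamma$ with $0<\gamma_t<\infty$. At such a point, for all $L>0$ and $u>t$,
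\begin{equation}\label{leb}
\sup_{0\le v\le L}|Y_{t-hv}-\gamma_t|\to0,\qquad h^{-2}F_{t,u}\to\gamma_t .
\end{equation}

\textbf{Part I: $H-2S_0\log(1/h)\to\mathcal E$.}
By \eqref{leb}, $\beta-2\log(1/h)\to\log(1/\gamma)$ $\mK$-a.e. The positive parts are uniformly integrable by \eqref{betabounds} and Lemma \ref{lem:est}(a). So $\mathcal E<\infty$, and the upper limit is at most $\mathcal E$. Conversely,
\[
\beta-2\log(1/h)\ge\log(1/Y)\ge\log(1/\gamma)+1-Y/\gamma ,
\]
and $\mE\int(Y/\gamma)\md K\le\mE\int AY\md t\le S_0$. Hence $H-2S_0\log(1/h)\ge\mathcal E$ for every $h$.

\textbf{Part II: $\limsup\,(J(C^\beta)-H)\le0$.}
For $s\le t<\tau$ we have $X_t\le\ell\beta_s+\mu(t-s)+\sigma(B_t-B_s)$. In the notation of Proposition \ref{prop:up}, this gives
\[
z_t\ge z^L_t:=\sup_{0\le v\le L\wedge(t/h)}\Big(\beta_t-\beta_{t-hv}-v-\frac\sigma\ell(B_t-B_{t-hv})\Big)\ge0 .
\]
Since $\chi$ decreases, $\one_{[t<\tau]}(\beta_t+\chi(z_t))\le(\beta_t+\chi(z_t^L))^+$. Therefore
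\[
J(C^\beta)-H\le o(1)+\mE\int\mE\big[\max\{\chi(z^L_t),-\beta_t\}\bigm|\mG_\infty\big]\md K_t .
\]
The conditional expectation is at most $2$. By \eqref{leb}, $\beta_t\to\infty$, and $\beta_t-\beta_{t-hv}\to0$ uniformly in $v\le L$. By independence and Brownian scaling, the conditional expectation thus converges $\mK$-a.e.\ to $\mE[\chi(\sup_{v\le L}(-\xi_v))]$. Apply Fatou's lemma and then let $L\to\infty$. The resulting bound is $S_0\mE[\chi(\ee)]=0$.

\textbf{Part III: $\liminf\,(\Pi-H)\ge0$.}
For each $h$ choose $C$ with $J(C)\le\Pi+h$. By Corollary \ref{cor:dim}, $\mE[A_\tau]\le hJ(C)\to0$. By \eqref{Atau}, for every $\epsilon>0$,
\[
\mE[S_\tau]=\mE[K_\infty-K_\tau]\le\mE\big[\sup_t(K_{t+\epsilon}-K_t)\big]+\mE[A_\tau]/\epsilon .
\]
The paths of $K$ are uniformly continuous and $K_\infty$ is integrable. Hence $\mE[S_\tau]\to0$, and $\varepsilon_\kappa(\tau)\to0$ for fixed $\kappa$.

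We apply Proposition \ref{prop:low} with $\rho_{t,u}=\one_{[\gamma_t>0]}F_{t,u}/(h^2\gamma_t)$. By \eqref{leb}, $\rho\to1$ and $\Delta\to0$ $\mM$-a.e., and $R\to0$ $\mK$-a.e. Since $R$ is bounded in $L^2(\mK)$, Lemma \ref{lem:delta} gives $\int\Delta''\md\mM\to0$. The same lemma shows that $\Delta'$ is uniformly integrable. Thus $\int\Delta\md\mM\to0$, and
\[
\liminf\,(\Pi-H)\ge-\frac{(1-\theta)^2}{2\kappa\theta}S_0\ge-8\kappa S_0 .
\]
Now let $\kappa\to0$.

Since $\Pi\le J(C^\beta)$, Parts II and III show that both are equal to $H+o(1)$. The theorem follows from Part I and Lemma \ref{lem:red}.
\end{proof}

\subsection{The exponential CIR discounting factor}
Let $r$ solve \eqref{cir}, with $W$ independent of $B$, and let $\{\mG_t\}$ be generated by $W$. We now display the initial value $r_0=r\ge0$ in the value functions. Put
\[
n:=\frac{2b}{\delta^2},\qquad \mathfrak s(y):=y^{-n}e^{-2ay/\delta^2}.
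\]
The function $\mathfrak s$ is the scale density of $r$. The process tends to infinity, and $0$ is an entrance or instantaneously reflecting boundary. By \cite[Chapter II]{bs}, its potential operator is
\[
\mU f(r):=\mE_r\int f(r_t)\md t=\frac2{\delta^2}\int_r^\infty\mathfrak s(y)\int_0^y\frac{f(v)}{v\,\mathfrak s(v)}\md v\md y .
\]
We recall the threshold from \cite[Sections 2.1 and 2.2]{em}. If $\delta^2\le2a$, then $r^*=\infty$. If $\delta^2>2a$, then $r^*$ is the unique root of $\mathfrak s(r^*)=\int_{r^*}^\infty\mathfrak s(y)\md y$, and $0<r^*\le b/(\delta^2/2-a)$. In both cases the function
\[
\phi(r):=\begin{cases}e^{-r},& r\le r^*,\\[2pt]
e^{-r^*}\int_r^\infty\mathfrak s(y)\md y\big/\mathfrak s(r^*),& r>r^*,\end{cases}
\]
is of class $\mathcal C^1$ and dominates $e^{-r}$. Define
\[
k(r):=\Big(b+\big(a-\tfrac{\delta^2}2\big)r\Big)e^{-r}\,\one_{[r<r^*]}\ge0 .
\]

\begin{Thm}\label{thm:cir}
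Let $D_t=e^{-r_t}$. For all $a,b,\delta,\mu,x>0$ and $r\ge0$, as $\sigma\to0$,
\[
V_\sigma(r,x)=x\phi(r)+\mu\,\mU\phi(r)-\frac{\sigma^2}{2\mu}\Big\{2\phi(r)\log\frac{2\mu^2}{\sigma^2}+\mU\Big(k\log\frac{\mU\phi}k\Big)(r)\Big\}+o(\sigma^2),
\]
and all terms are finite. The strategy $\hat C^\beta$ built from $\mathrm d\nu_t=(k/\mU\phi)(r_t)\md t$ pays only when $r_t\le r^*$ and is optimal up to $o(\sigma^2)$.
\end{Thm}
\begin{proof}
Let $K_t:=\int_0^tk(r_s)\md s$. Off $r^*$ we have $(ar+b)\phi'+\frac12\delta^2r\phi''=-k$, and both $\phi''$ and $\sqrt r\,\phi'$ are bounded. By It\^o's formula, $\phi(r_t)+K_t$ is a martingale.

For $0<\epsilon\le2a/\delta^2$, the process $e^{\epsilon bt-\epsilon r_t}$ is a supermartingale. So $\mE_r[f(r_t)]$ decays exponentially in $t$ whenever $f$ is bounded and decays exponentially in $r$. This applies to $\phi$. Hence $\phi(r_t)=\mE[K_\infty-K_t\mid\mG_t]$ and $\mE\int(1+t)\md K_t<\infty$. If $t\in I$, then $r_t\le r^*$. Thus $D$ is regular, with $S_t=\phi(r_t)$ and $A_t=\mU\phi(r_t)$.

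By Theorem \ref{thm:ac}, it remains to show that $\mathcal E>-\infty$. Jensen's inequality gives
\[
\mU\phi(r)\ge\int_0^1e^{-\mE_r[r_t]}\md t\ge e^{-c(1+r)}
\]
for some constant $c$. So $k\log^+(k/\mU\phi)$ is bounded by a multiple of $(1+r)^2e^{-r}$ and has a finite potential.
\end{proof}

By \eqref{leb}, at every time $t>0$ with $r_t<r^*$ the barrier is
\[
\ell\beta_t=\frac{\sigma^2}{\mu}\log\frac{2\mu^2}{\sigma^2}+\frac{\sigma^2}{2\mu}\log\frac{\mU\phi(r_t)}{k(r_t)}+o(\sigma^2).
\]
Below the threshold, its dependence on the CIR process thus first appears at order $\sigma^2$.

\begin{Ex}
Let $\delta^2=2a$. Then $\phi=e^{-r}$, $k=be^{-r}$ and $\mU\phi=e^{-r}/b$. By Theorem \ref{thm:cir}, the price of ruin is
\[
e^{-r}\,\frac{\sigma^2}\mu\log\frac{2\mu^2}{b\sigma^2}+o(\sigma^2).
\]
The exact solution in \cite[Section 2.4]{em} gives $e^{-r}\varrho$ for $x\ge\varrho$. Here $\varrho=2\log(-\lambda_-/\lambda_+)/(\lambda_+-\lambda_-)$, where $\lambda_-<0<\lambda_+$ solve $\frac12\sigma^2\lambda^2+\mu\lambda=b$. The two expressions agree, since $\lambda_+\to b/\mu$ and $\lambda_-=-2\mu/\sigma^2-\lambda_+$.
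\end{Ex}

\subsection{Payments only at zero}
Now let $n=2b/\delta^2<1$, so that $r$ reaches zero with positive probability. Its zero set, when non-empty, has Hausdorff dimension $\alpha:=1-n$. Allowing dividends only when $r_t=0$ corresponds to the discounting factor
\[
D_t=\one_{[r_t=0]}.
\]
Let $K$ be the local time of $r$ at zero, normalised by $\mE_0[K_\infty]=1$. By the Markov property,
\[
S_t=\hat\phi(r_t),\qquad \hat\phi(r):=\mP_r[r\text{ hits }0]=\int_r^\infty\mathfrak s(y)\md y\Big/\int_0^\infty\mathfrak s(y)\md y .
\]
The function $\hat\phi$ decays exponentially, and $I$ is contained in the zero set. So $D$ is regular. The deterministic value $V_0=x\hat\phi+\mu\,\mU\hat\phi$ is the return of the $0$-barrier strategy of \cite{em}.

The measure $\mE_0[\mathrm dK_t]$ has a density proportional to the transition density from $0$ to $0$ with respect to the speed measure \cite[Chapter II]{bs}. Under $\mP_0$, the variable $r_t$ is Gamma distributed with shape $n$ and scale $\delta^2(e^{at}-1)/(2a)$. Hence
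\begin{equation}\label{dens}
\mE_0[\mathrm dK_t]=\frac{a\,(e^{at}-1)^{-n}}{\Gamma(n)\Gamma(\alpha)}\md t .
\end{equation}
This is the law of the last zero, computed in \cite[Section 2.3]{em}. Under it, $e^{-at}$ is Beta$(n,\alpha)$ distributed. Its mean is therefore $\mU\hat\phi(0)=(\psi(1)-\psi(n))/a$, where $\psi=\Gamma'/\Gamma$. Define
\[
\bar A:=\frac{\psi(1)-\psi(n)}{ah},\qquad
\bar\beta:=(2-n)\log\frac1{ah}+\log\Big(\Gamma(n)\big(\psi(1)-\psi(n)\big)\Big).
\]
In normalised units, $A_t=\bar A$ on the zero set, and the density in \eqref{dens} becomes
\[
q(t):=\frac{ah\,(e^{aht}-1)^{-n}}{\Gamma(n)\Gamma(\alpha)}.
\]
Let $Z$ be an independent Gamma variable with shape $n$ and scale $1$, and put
\[
f(y):=\mE\big[(\bar\beta+Z-y)^+\big],\qquad Q(y):=-\int q(t)\,\mE[f'(y+\xi_t)]\md t .
\]
Note that
\begin{equation}\label{fineq}
y\ge\bar\beta+n-f(y),\quad\text{with equality for }y\le\bar\beta .
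\end{equation}
The choice of $Z$ comes from the Wiener--Hopf factorisation $\lambda^\alpha(1-\lambda)^\alpha$ of the exponent of $\xi$ subordinated by an $\alpha$-stable process. Its purpose is the following lemma, proved in Section \ref{app}.

\begin{Lem}\label{lem:Q}
We have $Q(y)\le\bar Ae^{-y}$ for all $y$. For $y\ge\bar\beta$ we have $Q(y)\ge\bar Ae^{-y}-c\,h^{1+\alpha}$, where $c$ depends only on $a$ and $n$.
\end{Lem}

\begin{Thm}\label{thm:zero}
Let $2b<\delta^2$ and $D_t=\one_{[r_t=0]}$. For all $x,\mu>0$ and $r\ge0$, as $\sigma\to0$,
\begin{multline*}
V_0(r,x)-V_\sigma(r,x)\\
=\frac{\sigma^2}{2\mu}\hat\phi(r)\Big\{(2-n)\log\frac{2\mu^2}{a\sigma^2}+\log\Big(\Gamma(n)\big(\psi(1)-\psi(n)\big)\Big)+n\Big\}+o(\sigma^2).
\end{multline*}
It is optimal up to $o(\sigma^2)$ to pay the excess over the constant barrier $\ell\bar\beta$ whenever $r_t=0$.
\end{Thm}
\begin{proof}
We use normalised units. Thus $x$, $A_0$ and $\bar A$ are constant multiples of $1/h$, and we may assume $\bar\beta>0$. We must show that $\Pi=(\bar\beta+n)S_0+o(1)$. By Lemma \ref{lem:red}, we need only consider strategies that pay on the zero set. For these, $\mE[C_\infty]\le V_0=O(1/h)$.

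\textbf{Part I: estimates for all such strategies.}
We decompose $C$ into layers, as is customary in singular control \cite{elk}. For $0\le l<C_\infty$ let
\[
\zeta_l:=\inf\{t:\ C_t>l\},\qquad y_l:=x+\xi_{\zeta_l}-l\ge0,
\]
and put $\mathsf p:=\mE\int_0^{C_\infty}e^{-y_l}\md l$. The zero set is closed, so $r_{\zeta_l}=0$. We let $X=x+\xi-C$ run on after ruin. Then
\[
f(X_t)=f(x+\xi_t)-\int_0^{C_t}f'(x+\xi_t-l)\md l .
\]
Integrate against $\mathrm dK$ and use the strong Markov property at $\zeta_l$. Since $0\le\mE\int f(x+\xi_t)\md K_t\le\mE[f(x-\ee)]\to0$, we obtain, uniformly in $C$,
\begin{equation}\label{layer}
\mE\int f(X_t)\md K_t=\mE\int_0^{C_\infty}Q(y_l)\md l+o(1).
\end{equation}
Next, It\^o's formula gives
\[
\mE\big[e^{-X_{u\wedge\tau}}\bigm|\mG_\infty\big]=e^{-x}+\mE\Big[\int_0^{C_u}e^{-y_l}\md l\Bigm|\mG_\infty\Big].
\]
In particular, $\mE[S_\tau]\le\mP[\tau<\infty]\le e^{-x}+\mathsf p$. Multiplying the identity by $S_u$, integrating over $u$ and taking expectations, we also get
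\begin{equation}\label{ruin}
\mE[A_\tau]+\mE\int_0^\tau S_ue^{-X_u}\md u=A_0e^{-x}+\bar A\,\mathsf p .
\end{equation}
To bound the integral on the left, apply It\^o's formula to $(1+X)e^{-X}$. We use $ye^{-y}\le Le^{-y}+Le^{-L}$ with $L=h^{-1/2}\ge1$ and find
\[
\mE\int_0^\tau e^{-X_u}\md u\le(1+x)e^{-x}+\mE\int_0^{C_\infty}y_le^{-y_l}\md l\le h^{-1/2}\mathsf p+o(1).
\]
Since $S\le1$, equation \eqref{ruin} yields $J(C)\ge\mE[A_\tau]\ge(\bar A-h^{-1/2})\mathsf p-o(1)$. Consequently, any family of strategies with $J(C)=O(\log(1/h))$ has $\mathsf p=O(h\log(1/h))$, and hence
\begin{equation}\label{good}
\mE[A_\tau]=\bar A\,\mathsf p+o(1),\qquad \mE[S_\tau]=O\big(h\log(1/h)\big).
\end{equation}

\textbf{Part II: the upper bound.}
Let $C_t:=\sup\{(x+\xi_s-\bar\beta)^+:\ s\le t\wedge\tau,\ r_s=0\}$, with $\sup\emptyset=0$. Then $y_l\ge\bar\beta$ for all $l$. By \eqref{layer}, Lemma \ref{lem:Q} and \eqref{ruin},
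\[
\mE\int f(X)\md K\ge\bar A\,\mathsf p-o(1)\ge\mE[A_\tau]-o(1).
\]
After ruin, $X$ stays above $-\ee'$, where $\ee'$ is a copy of $\ee$ independent of $\mF_\tau\vee\mG_\infty$. This gives $\mE\int_\tau^\infty f(X)\md K\le(\bar\beta+n+1)\mE[S_\tau]$. Before ruin, $X\le\bar\beta$ on the zero set, so \eqref{fineq} holds there with equality. Altogether,
\begin{align*}
J(C)&=(\bar\beta+n)\big(S_0-\mE[S_\tau]\big)-\mE\int_0^\tau f(X)\md K+\mE[A_\tau]\\
&\le(\bar\beta+n)S_0+\mE[S_\tau]+o(1).
\end{align*}
In particular $J(C)=O(\log(1/h))$, so that $\mE[S_\tau]\to0$ by \eqref{good}.

\textbf{Part III: the lower bound.}
Choose $C$ with $J(C)\le\Pi+h$. By Part II, \eqref{good} applies. Now \eqref{fineq}, \eqref{layer} and Lemma \ref{lem:Q} give
\[
J(C)\ge(\bar\beta+n)\big(S_0-\mE[S_\tau]\big)-\bar A\,\mathsf p+\mE[A_\tau]-o(1)=(\bar\beta+n)S_0-o(1).
\]
Since $S_0=\hat\phi(r)$, the theorem follows.
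\end{proof}

\subsection{Conclusion}
With a deterministic income, the value depends on the measure $\mathrm dK$ only through its expected mass $S_0$ and its expected first moment $A_0$. With a Brownian surplus, the fine structure of this measure matters, because every occasion on which the surplus is lowered to the barrier is a new opportunity for ruin. Per unit of time there are about $h^{-1}$ such occasions when payments are made throughout $\{r_t\le r^*\}$, and about $h^{-(1-2b/\delta^2)}$ when they are made on $\{r_t=0\}$. This accounts for the factors $2$ and $2-2b/\delta^2$ in Theorems \ref{thm:cir} and \ref{thm:zero}.

Our strategies are nearly optimal; we have not determined the exact optimiser for a fixed $\sigma$. The constants in Theorem \ref{thm:main} have not been optimised. Both of its bounds use the independence of the surplus and the discounting factor, so the correlated case would need a different argument.

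\section{Appendix}\label{app}
\subsubsection*{Proof of Lemma \ref{lem:est}}
\textbf{Part I.} Since $A$ is a supermartingale,
\[
\mE\int A_tY_t\md t=\mE\int\Big(\frac1h\int_s^\infty e^{-(t-s)/h}A_t\md t\Big)\md\nu_s\le\mE\int A\md\nu=S_0 .
\]

\noindent\textbf{Part II.} As a function of $(S,A)$, the expression $S\log(1+A/S)$ is concave and increasing in $A$. Its $S$-derivative is $\log(1+T)-T/(1+T)\ge0$. By It\^o's formula,
\[
S\log(1+T)+\int_0^\cdot\Big(\log(1+T)-\frac T{1+T}\Big)\md K
\]
is a local martingale minus a non-decreasing process. Being non-negative, it is a supermartingale. Hence, for every stopping time $\tau$,
\begin{equation}\label{logT}
\mE\int_\tau^\infty\log(1+T)\md K\le\mE\big[\one_{[\tau<\infty]}S_\tau\big(1+\log(1+T_\tau)\big)\big].
\end{equation}

\noindent\textbf{Part III.} Let $h\le1$ and $w:=(Y\wedge1)^{-1/4}/(1+T)$. We claim that
\begin{equation}\label{w}
\mE\int w^2\md K\le\tfrac{21}4S_0 .
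\end{equation}
The expression $\Lambda:=S^2/(S+A)\le S$ is convex in $(S,A)$. Its $S$-derivative lies in $[0,1]$, and its $A$-derivative is $-(1+T)^{-2}$. So there is a local martingale $N$ with
\[
\mathrm d\Lambda\ge-\mathrm dK+S(1+T)^{-2}\md t+\mathrm dN .
\]
At bounded stopping times, $\mE[\Lambda+K]\le\mE[S+K]=S_0$. Localisation therefore gives
\[
\mE\int S(1+T)^{-2}\md t\le S_0 .
\]
The process $m:=(Y\wedge1)^{1/2}$ is continuous and of finite variation, with $m_0=0$ and
\[
2h\md m=\one_{[0<Y<1]}\big(m^{-1}\md\nu-m\md t\big).
\]
Moreover, $\mathrm d(m\Lambda)\ge\Lambda\md m-\mathrm dK+m\md N$. Localising again, we obtain
\[
\mE\int\one_{[0<Y<1]}\frac\Lambda m\md\nu\le2hS_0+\mE\int m\Lambda\md t .
\]
To bound the last term, note that
\[
\frac m{1+T}=\frac{m+Tm}{(1+T)^2}\le Tm^2+\frac5{4(1+T)^2}.
\]
Thus $m\Lambda\le AY+\frac54S(1+T)^{-2}$, and $\mE\int m\Lambda\md t\le\frac94S_0$. Since $\Lambda\md\nu\ge(1+T)^{-2}\md K$, the set $\{Y<1\}$ contributes at most $\frac{17}4S_0$ to \eqref{w}. On $\{Y\ge1\}$ we have $w\le1$. This proves \eqref{w}.

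\medskip\noindent\textbf{Part IV.} We have
\begin{equation}\label{logY}
\log^+(1/Y)=4\log w+4\log(1+T)\le\tfrac4e\,w+4\log(1+T).
\end{equation}
Together with \eqref{w} and \eqref{logT} for $\tau=0$, this gives the uniform integrability in (a).

Claims (b) and (c) do not depend on the units, so we may take $h=1$. Then $\beta=\log^+(1/Y)$ and $w=e^{\beta/4}/(1+T)$. The inequality $\beta+\beta^2\le10e^{\beta/4}$ gives $R\le10w$, and (b) follows from \eqref{w}.

For (c), integrate \eqref{logY} over $(\tau,\infty)$. By the Cauchy--Schwarz inequality and \eqref{w}, the first term contributes at most $\frac72\sqrt{S_0\mE[S_\tau]}$. For the second, use \eqref{logT} and
\[
4+4\log(1+T)\le\kappa T+\kappa+4\log(4/\kappa).\tag*{$\square$}
\]

\subsubsection*{Proof of Lemma \ref{lem:delta}}
We use normalised units. Let $G_t:=\int_t^ue^{-\kappa(s-t)}\md\nu_s$, so that $F\le G+e^{-\kappa(u-t)}$. For $v,v'\ge0$ we have $v+v'\le(1+v)\max\{1,v'\}$. Hence
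\[
\Delta\le\log^+(F/Y)\le\Delta'+\Delta'',\qquad \Delta':=\log(1+G/Y),\qquad \Delta'':=\big(\beta_t-\kappa(u-t)\big)^+ .
\]
Put $\Sigma:=Y+G$ and $\eta:=\kappa/(1+\kappa)$. Then $\mathrm d\Sigma=(\kappa\Sigma-(1+\kappa)Y)\md t$, and where $Y>0$,
\[
\mathrm d\big(Y^\eta\Sigma^{1-\eta}\big)=\eta\,(\Sigma/Y)^{1-\eta}\md\nu-Y\,(Y/\Sigma)^\eta\md t .
\]
Since $\Sigma\ge Y$ and $\Sigma_u=Y_u$, it follows that
\[
\eta\int_0^ue^{\Delta'/(1+\kappa)}\md\nu\le Y_u+\int_0^uY\md t=\nu_u .
\]
Integration against $\mP(\mathrm d\omega)\,S_u\md u$ gives the first bound.

For the second bound, we use either $\Delta''\le\beta_t$ or $\mE[S_u\mid\mG_t]\le S_t$:
\[
\mE\Big[\int_t^\infty S_u\Delta''\md u\Bigm|\mG_t\Big]\le\min\Big\{A_t\beta_t,\frac{S_t\beta_t^2}{2\kappa}\Big\}
\le\frac{A_t}{2\kappa}\min\Big\{\beta_t,\frac{\beta_t^2}{T_t}\Big\}\le\frac{A_tR_t}{2\kappa}.
\]
Now integrate against $\mP(\mathrm d\omega)\md\nu_t$. \hfill$\square$

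\subsubsection*{Proof of Lemma \ref{lem:Q}}
Let $j:=(ah)^\alpha/\Gamma(n)$, so that $je^{\bar\beta}=\bar A$. For $v>0$ we have $1-v\le(v/(e^v-1))^n\le1$. Therefore
\begin{equation}\label{qb}
(1-aht)\,j\,\frac{t^{\alpha-1}}{\Gamma(\alpha)}\le q(t)\le j\,\frac{t^{\alpha-1}}{\Gamma(\alpha)} .
\end{equation}
Furthermore, $-\mE[f'(y+\xi_t)]=\mP[Z-\xi_t>y-\bar\beta]$. Consider the non-increasing function
\[
P(v):=\int\frac{t^{\alpha-1}}{\Gamma(\alpha)}\,\mP[Z-\xi_t>v]\md t,\qquad v\in\mathbb R .
\]
We have $\mE[e^{-\lambda\xi_t}]=e^{-t\lambda(1-\lambda)}$ and $n+\alpha=1$. So for $0<\lambda<1$,
\[
\int_{\mathbb R}e^{\lambda v}P(v)\md v=\frac{(1-\lambda)^{-n}}{\lambda}\,\big(\lambda(1-\lambda)\big)^{-\alpha}=\frac{\lambda^{-1-\alpha}}{1-\lambda}.
\]
This is also the transform of the continuous function $e^{-v}\mP[Z'>-v]$, where $Z'$ is Gamma distributed with shape $1+\alpha$ and scale $1$. The two functions agree almost everywhere, and hence everywhere by monotonicity. Thus $P(v)\le e^{-v}$, with equality for $v\ge0$.

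The upper bound in \eqref{qb} now gives $Q(y)\le jP(y-\bar\beta)\le\bar Ae^{-y}$. For $y\ge\bar\beta$, Markov's inequality yields
\[
\mP[Z-\xi_t>y-\bar\beta]\le\mE\big[e^{(Z-\xi_t)/2}\big]\le2e^{-t/4}.
\]
The lower bound in \eqref{qb} then gives
\[
Q(y)\ge\bar Ae^{-y}-\frac{2ahj}{\Gamma(\alpha)}\int t^\alpha e^{-t/4}\md t=\bar Ae^{-y}-c\,h^{1+\alpha}.\tag*{$\square$}
\]

\begin{thebibliography}{99}\small
\bibitem{agrs} Akyildirim, E., G\"uney, I.E., Rochet, J.-C. and Soner, H.M.: Optimal dividend policy with random interest rates. \emph{J. Math. Econom.} \textbf{51}, 93--101 (2014).
\bibitem{at} Asmussen, S. and Taksar, M.: Controlled diffusion models for optimal dividend pay-out. \emph{Insurance Math. Econom.} \textbf{20}, 1--15 (1997).
\bibitem{bdfg} Bandini, E., De Angelis, T., Ferrari, G. and Gozzi, F.: Optimal dividend payout under stochastic discounting. \emph{Math. Finance} \textbf{32} (2022); arXiv:2005.11538.
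\bibitem{bs} Borodin, A.N. and Salminen, P.: \emph{Handbook of Brownian Motion -- Facts and Formulae}, 2nd edition. Birkh\"auser, Basel (2002).
\bibitem{cy} Cohen, A. and Young, V.R.: Optimal dividend problem: asymptotic analysis. arXiv:2007.10834 (2020).
\bibitem{e} Eisenberg, J.: Optimal dividends under a stochastic interest rate. \emph{Insurance Math. Econom.} \textbf{65}, 259--266 (2015).
\bibitem{ek} Eisenberg, J. and Kr\"uhner, P.: Measuring the suboptimality of dividend controls in a Brownian risk model. \emph{Adv. Appl. Probab.} \textbf{55} (2023).
\bibitem{em} Eisenberg, J. and Mishura, Y.: An exponential Cox--Ingersoll--Ross process as discounting factor. arXiv:1808.10355 (2018).
\bibitem{elk} El Karoui, N. and Karatzas, I.: Probabilistic aspects of finite-fuel, reflected follower problems. \emph{Acta Appl. Math.} \textbf{11}, 223--258 (1988).
\bibitem{js} Jeanblanc-Picqu\'e, M. and Shiryaev, A.N.: Optimization of the flow of dividends. \emph{Russian Math. Surveys} \textbf{50}, 257--277 (1995).
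\bibitem{jp} Jiang, Z. and Pistorius, M.: Optimal dividend distribution under Markov regime switching. \emph{Finance Stoch.} \textbf{16}, 449--476 (2012).
\bibitem{ks} Karatzas, I. and Shreve, S.E.: \emph{Methods of Mathematical Finance}. Springer, New York (1998).
\bibitem{krs} Keppo, J., Reppen, A.M. and Soner, H.M.: Discrete dividend payments in continuous time. arXiv:1805.05077 (2018).
\bibitem{rrs} Reppen, A.M., Rochet, J.-C. and Soner, H.M.: Optimal dividend policies with random profitability. \emph{Math. Finance} \textbf{30} (2020); arXiv:1706.01813.
\end{thebibliography}
\end{document}
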